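\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\title{How far the Wigner law can be generalized:\\
one-cut equilibrium measures of continuous repulsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-dimensional gas in the potential $x^2$ whose particles repel through an arbitrary continuous, strictly negative definite function $V$ with $x^2-4V(x)\to+\infty$. When the support of the equilibrium measure is an interval $[-a,a]$, we prove two lower bounds that do not depend on $V$. The standard deviation is at least $a/4$, and the mass of $[a-h,a]$ is at least $(h/(6a))^5$ for $0<h\le 2a$. Examples close to a sum of five uniform variables show that the exponent $5$ is optimal and that $4$ cannot be replaced by a number smaller than $\sqrt{15}$. Both bounds can fail when the support is disconnected. We also prove that the density proportional to $(a^2-x^2)^p$ is the equilibrium density of such a gas if and only if $-1<p<1$. In particular, the semicircle law is produced by a bounded continuous perturbation of the jellium repulsion $|x|$.
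\end{abstract}

\section{Introduction}

A gas of many particles on the line, held by a harmonic trap and repelling in pairs through a function $V$, is described at the macroscopic scale by the probability measure $\mu_V$ that minimizes
\begin{equation}\label{energy}
E(\mu)=\int_\R x^2\,\mu(dx)-\int_{\R^2}V(x-y)\,\mu(dx)\mu(dy).
\end{equation}
The log-gas, $V(x)=\log|x|$, gives Wigner's semicircle law, and the jellium model, $V(x)=|x|$, gives a uniform law. Both belong to the Riesz family $V_k(x)={\rm sign}(k)|x|^k$, $-1<k<2$, with $V_0(x)=\log|x|$. For this family the density of $\mu_V$ is proportional to
\begin{equation}\label{beta}
(a^2-x^2)^p\chi_{[-a,a]}(x),
\end{equation}
where $p=(1-k)/2$; see \cite{ADK,Fr} and \cite[Corollary 5.3]{B}. The edge $a$ and the variance $\sigma^2$ are then related by $a^2=(4-k)\sigma^2$.

Bouali \cite[Theorem 2.4]{B} treats a general strictly negative definite $V$, and proves that $\mu_V$ exists, is unique and has compact support. We ask how much of the explicit Riesz picture survives in this generality. Can compactness be improved to a bound that is uniform in $V$? Which exponents in \eqref{beta} can be reached by changing the repulsion?

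For related energies, the bounds on the support in \cite{CCP,Sh} depend on the kernel. For a class of convex singular kernels, Kimura and van Meurs \cite{KM} show that the support is an interval and study the regularity of the density. Prescribed equilibrium measures are obtained in \cite{CGZ,BFMS} by fixing a Riesz kernel and choosing the external potential; the second of these papers does so for the densities \eqref{beta}. Here the potential is fixed and the kernel varies. We know of no earlier bound on the edge in terms of the variance that is uniform over the kernels.

Throughout, $V$ is continuous, strictly negative definite, and satisfies $x^2-4V(x)\to+\infty$. We call $\mu_V$ a \emph{Wigner law} when its support is an interval $[-a,a]$ with $a>0$.

We begin with lower bounds (Theorem \ref{main}). Every Wigner law $\mu$ satisfies
\begin{equation}\label{bounds}
\sigma\ge\frac a4,\qquad \mu([a-h,a])\ge\Big(\frac h{6a}\Big)^5\quad(0<h\le2a),
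\end{equation}
and, without uniformity in $V$,
\begin{equation}\label{two}
\lim_{h\to0^+}h^{-2}\mu([a-h,a])=+\infty.
\end{equation}

Next we construct repulsions (Theorem \ref{conv}). Under three conditions on an even law $\mu$ with support $[-a,a]$, we give a formula for a kernel $V(x)=|x|+O(1)$ such that $\mu_V=\mu$. Two of these conditions are necessary. The third asks that an explicit function be positive beyond the edge and nondecreasing near it. Nonnegativity of the primitive of this function is necessary.

Finally, three families of examples mark the limits of \eqref{bounds} and \eqref{two}.
\begin{itemize}
\item The law \eqref{beta} is a Wigner law if and only if $-1<p<1$ (Proposition \ref{pbeta}). The continuous Riesz kernels give only $|p|<1/2$. Thus the semicircle law does not need a singular repulsion, the parabola $p=1$ is out of reach, and the exponent $2$ in \eqref{two} cannot be lowered.
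\item The law of the sum of five independent uniform variables on $[-1,1]$ is a limit of Wigner laws, with convergence of the edges (Proposition \ref{pfive}). Hence the exponent $5$ in \eqref{bounds} cannot be lowered, and the supremum of $a/\sigma$ over all Wigner laws satisfies
\[
3.87<\sqrt{15}\le\sup\frac a\sigma\le4 .
\]
In the Riesz family the supremum is $\sqrt5$.
\item If the support is allowed to be disconnected, $a/\sigma$ is unbounded, even among bounded analytic kernels (Proposition \ref{pdisc}).
\end{itemize}
We do not determine the exact value of $\sup a/\sigma$, and we do not treat general singular kernels.

The proofs start from the fact that the characteristic function of a Wigner law has only real zeros. The mechanism behind this is classical for Toeplitz forms and reproducing kernels \cite{dB}, and Connes and van Suijlekom \cite{CS} prove a statement of the same kind for ground states of convolution operators. Our summability condition on the zeros, and the shape of our spectral density, are modelled on the theory of Krein and de Branges \cite{dB,KL,Le}. That theory accounts for the equilibrium equation on the support. The new point is the use of the equilibrium \emph{inequality} outside the support. It is the source of \eqref{bounds}, and it has to be secured in each example.

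\section{Generalized Wigner laws}

\begin{definition}
A continuous even function $V:\R\to\R$ with $V(0)=0$ is an \emph{admissible repulsion} if $x^2-4V(x)\to+\infty$ as $|x|\to\infty$, and
\[
\int_{\R^2}V(x-y)\,\eta(dx)\eta(dy)<0
\]
for every nonzero real measure $\eta$ with compact support and total mass zero.
\end{definition}

Such a function is negative definite, so it has a L\'evy--Khinchin representation
\[
V(x)=bx^2+\int(1-\cos tx)\,\nu(dt).
\]
Here $b\ge0$, and $\nu$ is an even positive measure on $\R\setminus\{0\}$ that integrates $\min(1,t^2)$. Write $\hat\eta(z)=\int e^{izx}\eta(dx)$. For $\eta$ as in the definition,
\begin{equation}\label{form}
\int_{\R^2}V(x-y)\,\eta(dx)\eta(dy)=-2b\Big(\int x\,\eta(dx)\Big)^2-\int|\hat\eta|^2\,d\nu .
\end{equation}
Since $\hat\eta$ is entire, this is negative whenever $\nu$ is nonzero and absolutely continuous.

Let $V$ be admissible. By \cite[Theorem 2.4]{B}, the energy \eqref{energy} has a unique minimizer $\mu_V$ among all probability measures, and its support is compact. By uniqueness, $\mu_V$ is even. By \cite[Proposition 3.1]{B}, a compactly supported probability measure $\mu$ equals $\mu_V$ if, for some constant $C$,
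\begin{equation}\label{EL}
\zeta(x):=\frac{x^2}2-V*\mu(x)-C\quad
\begin{cases}=0,&x\in\supp\mu,\\ \ge0,&x\in\R.\end{cases}
\end{equation}
This condition is also necessary. Indeed, take $\mu=\mu_V$ and choose $C$ so that $\int\zeta\,d\mu=0$. The derivative of $E((1-t)\mu+t\delta_x)$ at $t=0$ is $2\zeta(x)$. So $\zeta\ge0$, and by continuity $\zeta$ vanishes on the support.

\begin{definition}
A \emph{Wigner law} is a measure $\mu_V$, with $V$ admissible, whose support is an interval $[-a,a]$, $a>0$.
\end{definition}

The support is automatically connected if $V$ is concave on $[0,\infty)$, because $\zeta$ would be strictly convex, hence negative, on a gap. We do not assume concavity.

For an even probability measure $\mu$ with support $[-a,a]$, we put
\[
F(z)=\hat\mu(z),\qquad M(s)=F(is)=\int e^{-sx}\mu(dx),\qquad \sigma^2=\int x^2\mu(dx).
\]
We write $f_+=f\chi_{[0,\infty)}$, $\check f(x)=f(-x)$ and $\Lap f(s)=\int_0^\infty e^{-sx}f(x)\,dx$. Let $\mathcal B_a$ be the space of Fourier transforms of complex measures on $[-a,a]$. Two standard facts will be used several times.

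\begin{lemma}\label{div}
If $u=\hat\eta\in\mathcal B_a$ and $u(w)=0$, then $u(z)/(z-w)$ and $zu(z)/(z-w)$ belong to $\mathcal B_a$. If $w$ is real, the first function is the transform of a measure of total variation at most $2a\|\eta\|$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $u(z)/(z-w)$ is the transform of the function $x\mapsto-i\int_{[-a,x]}e^{iw(y-x)}\eta(dy)$ on $[-a,a]$. Moreover, $zu/(z-w)=u+wu/(z-w)$.
\end{proof}

\begin{lemma}\label{herg}
Let $Z$ be holomorphic with $\re Z>0$ on $\{\re s>0\}$, and real on $(0,\infty)$. Then
\[
Z(s)=\alpha s+\int_\R\frac s{s^2+t^2}\,\theta(dt),
\]
where $\alpha\ge0$ and $\theta$ is an even positive measure. If $Z$ is bounded and continuous up to the imaginary axis, then $\alpha=0$ and $\theta(dt)=\pi^{-1}\re Z(it)\,dt$. In all cases, $1/(s^2Z(s))$ is the Laplace transform of a nonnegative function.
\end{lemma}

\begin{proof}
The first two assertions are the Herglotz and Poisson representations. The function $1/Z$ has a representation of the same kind, with data $\alpha_1,\theta_1$. Then $1/(s^2Z)$ is the Laplace transform of $\alpha_1+\int t^{-2}(1-\cos tx)\,\theta_1(dt)$.
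\end{proof}

\section{Zeros of the characteristic function}

Let $\mu$ be an even probability measure with support $[-a,a]$, $a>0$. We introduce two conditions.
\begin{enumerate}
\item[$(H_1)$] The zeros of $F$ are real and simple. We denote them by $\pm\lambda_j$, with $0<\lambda_1<\lambda_2<\cdots$.
\item[$(H_2)$] The numbers $\displaystyle\gamma_j=\frac2{\lambda_j^3F'(\lambda_j)}$ satisfy $\sum_j|\gamma_j|<\infty$.
\end{enumerate}
The function $F$ is even and of exponential type. Under $(H_1)$, Hadamard's theorem therefore gives
\begin{equation}\label{had}
F(z)=\prod_j\Big(1-\frac{z^2}{\lambda_j^2}\Big),\qquad
\frac{M'(s)}{M(s)}=\sum_j\frac{2s}{s^2+\lambda_j^2},\qquad
\sigma^2=\sum_j\frac2{\lambda_j^2}.
\end{equation}

\begin{proposition}\label{zeros}
Every Wigner law satisfies $(H_1)$ and $(H_2)$.
\end{proposition}

The proof relies on the following description of $\zeta*\mu$.

\begin{lemma}\label{lpsi}
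Let $\mu=\mu_V$ be a Wigner law, and put $\psi=\zeta*\mu$ and $m(dt)=t^2F(t)^2\nu(dt)$. Then $m\ne0$ and $c:=1-2b-m(\R)\ge0$. Moreover, $\psi(0)=\psi'(0)=0$, and
\begin{equation}\label{psi}
\psi''(x)=c+\int(1-\cos tx)\,m(dt),\qquad M\,\Lap\zeta=\Lap\psi .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{form} with $\eta=\mu*(\delta_1-2\delta_0+\delta_{-1})$ shows that $m\ne0$. We have
\begin{equation}\label{Vmu}
V*\mu(x)=b(x^2+\sigma^2)+\int\big(1-F(t)\cos tx\big)\,\nu(dt).
\end{equation}
Convolve once more with $\mu$, and use $\psi(0)=\int\zeta\,d\mu=0$. This gives
\[
0\le\psi(x)=\Big(\frac12-b\Big)x^2-\int(1-\cos tx)F(t)^2\,\nu(dt).
\]
Divide by $x^2$ and let $x\to0$. Fatou's lemma yields $m(\R)\le1-2b$, so we may differentiate twice under the integral sign.

Finally, $\zeta=\zeta_++\check\zeta_+$, and $\zeta_+$ vanishes on $(-\infty,a]$. Hence $\zeta_+*\mu$ vanishes on $(-\infty,0]$, and its reflection vanishes on $[0,\infty)$. So $\zeta_+*\mu=\psi_+$, which is the second identity in \eqref{psi}.
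\end{proof}

\begin{proof}[Proof of Proposition \ref{zeros}]
Let $\mathcal T$ be the set of even $u\in\mathcal B_a$ with $u(0)=0$. On $\R$ its elements are bounded and $O(t^2)$, so they lie in $L^1(\nu)\cap L^2(\nu)$. If $u=\hat\eta\in\mathcal T$, then $\int\zeta\,d\eta=0$, because $\zeta$ vanishes on all of $[-a,a]$. By \eqref{Vmu}, this reads
\begin{equation}\label{test}
\int Fu\,d\nu=\Big(\frac12-b\Big)u''(0),\qquad u\in\mathcal T.
\end{equation}

a) {\it The zeros are real and simple.}
Suppose that $w$ is a nonreal zero or a multiple real zero. It is not on the imaginary axis, where $F>0$. Since $F$ is real and even, the polynomial $P(z)=(z^2-w^2)(z^2-\bar w^2)$ divides $F$. By Lemma \ref{div}, $z^4F/P\in\mathcal T$, and \eqref{test} gives
\[
\int\frac{t^4F(t)^2}{|t^2-w^2|^2}\,\nu(dt)=0 .
\]
This contradicts $m\neq0$.

\medskip
b) {\it An orthogonal system.}
Put
\[
u_j(z)=\frac{z^2F(z)}{z^2-\lambda_j^2}\in\mathcal T,\qquad
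d_j=u_j(\lambda_j)=\frac{\lambda_jF'(\lambda_j)}2,\qquad
N_j=\int u_j^2\,d\nu>0 .
\]
For $u\in\mathcal T$, the function $r=u-u(\lambda_j)u_j/d_j$ vanishes at $\pm\lambda_j$. Thus $z^2r/(z^2-\lambda_j^2)$ lies in $\mathcal T$ and is $O(z^4)$ at the origin. By \eqref{test}, $\int ru_j\,d\nu=0$, that is,
\[
\int uu_j\,d\nu=u(\lambda_j)\frac{N_j}{d_j}.
\]
In particular, the $u_j$ are orthogonal in $L^2(\nu)$.

\medskip
c) {\it Summability.}
Bessel's inequality for $u(t)=1-\cos tx$, with $0\le x\le a$, gives
\[
\sum_j(1-\cos\lambda_jx)^2\frac{N_j}{d_j^2}\le2V(x).
\]
Integrate over $[0,a]$. Since $\int_0^a(1-\cos\lambda_jx)^2dx\to3a/2$, we obtain $\sum_jN_j/d_j^2<\infty$.

Now let $v(t)=t^2F(t)/(1+t^2)$, which belongs to $L^2(\nu)$. By partial fractions and \eqref{test},
\[
(1+\lambda_j^2)\int vu_j\,d\nu=\int\frac{m(dt)}{1+t^2}+\lambda_j^2\int Fu_j\,d\nu
=\int\frac{m(dt)}{1+t^2}-(1-2b).
\]
The right-hand side does not depend on $j$, and it is negative by Lemma \ref{lpsi}. Bessel's inequality for $v$ gives $\sum_j\lambda_j^{-4}N_j^{-1}<\infty$. Since $\gamma_j=1/(\lambda_j^2d_j)$, condition $(H_2)$ follows from the Cauchy--Schwarz inequality.
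\end{proof}

These two conditions allow us to invert the convolution by $\mu$.

\begin{lemma}\label{lkappa}
Assume $(H_1)$ and $(H_2)$, and define the $C^2$ function
\begin{equation}\label{kappa}
\kappa(x)=\frac{x^4}{24}-\frac{\sigma^2x^2}4-\sum_j\gamma_j\frac{1-\cos\lambda_jx}{\lambda_j^2}.
\end{equation}
Then $\Lap\kappa(s)=1/(s^5M(s))$, or equivalently $\kappa_+*\mu=x_+^4/24$. Moreover, $\min\supp\kappa_+=a$.
\end{lemma}

\begin{proof}
The function
\[
G(z)=\frac1{z^4F(z)}-\frac1{z^4}-\frac{\sigma^2}{2z^2}-\sum_j\frac{\gamma_j}{z^2-\lambda_j^2}
\]
is entire. By Lemma \ref{div}, $|F(z)/(z^2-\lambda_j^2)|\le4a^2e^{a|z|}$, so $z^4FG$ is of exponential type. An entire quotient of two functions of exponential type is of exponential type \cite{Le}, so $G$ is too.

On the four rays where $z^2$ is purely imaginary, $|F(z)|\ge1$ by \eqref{had}, and $|z^2-\lambda_j^2|\ge|z|^2$. Hence $G\to0$ along these rays. The Phragm\'en--Lindel\"of theorem in the four sectors between them shows that $G$ is bounded, so $G=0$. Setting $z=is$ gives the Laplace transform of $\kappa$.

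By the Titchmarsh convolution theorem, the left endpoints of the supports of $\kappa_+$ and $\mu$ add up to that of $x_+^4$. This proves the last assertion.
\end{proof}

\section{Lower bounds at the edge}

\begin{theorem}\label{main}
Let $\mu$ be a Wigner law with support $[-a,a]$ and variance $\sigma^2$. Then:
\begin{enumerate}
\item[1)] $\sigma\ge a/4$.
\item[2)] $\mu([a-h,a])\ge\big(h/(6a)\big)^5$ for $0<h\le2a$.
\item[3)] $h^{-2}\mu([a-h,a])\to+\infty$ as $h\to0^+$.
\end{enumerate}
\end{theorem}

The first assertion rests on a trigonometric inequality.

\begin{lemma}\label{trig}
For all $\omega,\lambda>0$,
\[
\int_0^1(1-\cos\omega y)\big(1-\cos\lambda(1-y)\big)\,dy\le4\int_0^1(1-y)(1-\cos\omega y)\,dy .
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\lambda\ne\omega$. With $g(u)=\sin u/u$, the left and right sides are
\[
I_1=1-\frac{\lambda^2g(\omega)-\omega^2g(\lambda)}{\lambda^2-\omega^2},\qquad I_2=2-2g(\omega/2)^2 .
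\]

Case 1: $\omega\ge4\pi/3$. Here $I_2\ge2-2g(2\pi/3)^2>1.65$. Cauchy's mean value theorem for $g(u)/u^2$ and $1/u^2$ gives
\[
I_1=1+\tfrac12\cos\xi-\tfrac32g(\xi)\quad\text{for some }\xi>0 .
\]
If $\xi\le3\pi/2$, then either $g(\xi)\ge0$, or $\cos\xi\le0$ and $|g(\xi)|\le1/\pi$. In both situations $I_1\le3/2$. If $\xi\ge3\pi/2$, then $I_1\le1+\frac12\sqrt{1+9/\xi^2}<1.6$.

\medskip
For $\omega\le4\pi/3$, write $I_2-I_1=\omega^2(S-\Delta)$, where
\[
\Delta=\frac{g(\lambda)-g(\omega)}{\lambda^2-\omega^2},\qquad
S=\frac{1+g(\omega)-2g(\omega/2)^2}{\omega^2}=\sum_{l\ge2}(-1)^l\frac{2l-2}{(2l+2)!}\,\omega^{2l-2}.
\]
The terms of this series decrease in absolute value, so
\[
S\ge\frac{\omega^2(28-\omega^2)}{10080}>0 .
\]

Case 2: $\omega\le\pi$. We may assume $\Delta>0$. The function $g$ decreases on $[0,\pi]$ and is nonpositive on $[\pi,2\pi]$. Hence $\lambda>2\pi$ and $0\le g(\omega)<g(\lambda)<1/(2\pi)$, which forces $\omega>2$. Then $\Delta\le1/(6\pi^3)<96/10080\le S$.

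\medskip
Case 3: $\pi\le\omega\le4\pi/3$. Here $S>0.0177$. By Cauchy's mean value theorem, $\Delta=q(\xi)$ for some $\xi>0$, where
\[
q(\xi)=\frac{\xi\cos\xi-\sin\xi}{2\xi^3},\qquad
q'(\xi)=\frac{(3-\xi^2)\sin\xi-3\xi\cos\xi}{2\xi^4}.
\]
We have $q\le0$ on $(0,\pi]$. On $[\pi,3\pi/2]$, both terms of $q'$ are nonnegative. On $[3\pi/2,7\pi/4]$ we also have $q'\ge0$, since $-\sin\xi\ge\cos\xi\ge0$ and $\xi^2-3\ge3\xi$. Therefore
\[
\Delta\le\sup_{\xi\ge7\pi/4}\frac{\sqrt{1+\xi^2}}{2\xi^3}<0.0169<S. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1) Differentiate the identity $\Lap\zeta=\Lap\psi/M$ from \eqref{psi}. This gives
\[
M\,\Lap\big[(x-a)\zeta\big]=\Lap\big[(x-a)\psi\big]+\frac{M'}{s^2M}\,\Lap\psi'' .
\]
The function $(x-a)\zeta_+(x)$ is nonnegative by \eqref{EL}. So the left-hand side is the Laplace transform of a nonnegative continuous function, namely its convolution with $\mu$. By \eqref{had}, $M'/(s^2M)$ is the Laplace transform of $\sum_j2\lambda_j^{-2}(1-\cos\lambda_jx)$. Hence, for every $x>0$,
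\begin{equation}\label{key}
0\le(x-a)\psi(x)+\sum_j\frac2{\lambda_j^2}\int_0^x\psi''(y)\big(1-\cos\lambda_j(x-y)\big)\,dy .
\end{equation}
After rescaling, Lemma \ref{trig} says that
\[
\int_0^xf(y)\big(1-\cos\lambda_j(x-y)\big)\,dy\le\frac4x\int_0^x(x-y)f(y)\,dy
\]
for $f(y)=1-\cos ty$. The same holds for $f=1$, when the right side equals $2x$. By \eqref{psi}, it therefore holds for $f=\psi''$, and then the right side equals $4\psi(x)/x$. Inserting this in \eqref{key} and using \eqref{had}, we get
\[
0\le\Big(x-a+\frac{4\sigma^2}x\Big)\psi(x).
\]
Since $m\ne0$, we have $\psi(x)>0$. The choice $x=2\sigma$ gives $a\le4\sigma$.

\medskip
2) Let $A(s)=e^{-as}M(s)=\int e^{-s(a-x)}\mu(dx)$. By \eqref{psi},
\[
s^5A(s)=\Big(cs^2+\int\frac{s^2t^2}{s^2+t^2}\,m(dt)\Big)\Big/\int_a^\infty e^{-s(x-a)}\zeta(x)\,dx .
\]
The numerator increases with $s>0$ and the denominator decreases, so $s^5A(s)$ increases. In particular, $A(s/2)\le32A(s)$. Take $s=10/h$. Splitting the integral defining $A$ at $a-h$, we find
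\[
A(s)\le\mu([a-h,a])+e^{-sh/2}A(s/2)\le\mu([a-h,a])+\tfrac14A(s).
\]
Also $s\ge5/a$, and $A(5/a)\ge e^{-5}$ because $M\ge1$ on $\R$. Thus
\[
\mu([a-h,a])\ge\frac34A(s)\ge\frac34\Big(\frac5{as}\Big)^5e^{-5}=\frac34\Big(\frac h{2ea}\Big)^5\ge\Big(\frac h{6a}\Big)^5 .
\]

\medskip
3) By Lemma \ref{lkappa}, $\kappa_+''$ is continuous, vanishes on $(-\infty,a]$, and satisfies $\kappa_+''*\mu=x_+^2/2$. Evaluate this identity at $x=h$ and use the symmetry of $\mu$:
\[
\frac{h^2}2\le\mu([a-h,a])\max_{[a,a+h]}|\kappa''| .
\]
The maximum tends to $0$ with $h$.
\end{proof}

\section{Determination of the repulsion}

When $(H_1)$ and $(H_2)$ hold, we consider a third condition, on the function \eqref{kappa}.
\begin{enumerate}
\item[$(H_3)$] $\kappa>0$ on $(a,\infty)$, and $\kappa'\ge0$ on $[a,a+h_0]$ for some $h_0>0$.
\end{enumerate}

\begin{theorem}\label{conv}
Let $\mu$ be an even probability measure with support $[-a,a]$, $a>0$.
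\begin{enumerate}
\item[1)] If $\mu$ is a Wigner law, then $(H_1)$ and $(H_2)$ hold, and $\int_0^x\kappa(y)\,dy\ge0$ for all $x\ge0$.
\item[2)] Assume $(H_1)$, $(H_2)$ and $(H_3)$. For $\varepsilon>0$, put
\[
Y(s)=s+\varepsilon\Big(1+\frac1s+\sum_j\frac{|\gamma_j|\lambda_j^2\,s}{s^2+\lambda_j^2}\Big),\qquad
\rho(t)=\frac{\varepsilon^2}{\pi t^4F(t)^2|Y(it)|^2}.
\]
Then
\[
V(x)=\int_\R(1-\cos tx)\rho(t)\,dt
\]
is an admissible repulsion and $V(x)-|x|$ is bounded. If $\varepsilon$ is small enough, $\mu_V=\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The two conditions are Proposition \ref{zeros}. By \eqref{psi}, the function
\[
Z_0(s)=s^4\Lap\psi(s)=cs+\int\frac{st^2}{s^2+t^2}\,m(dt)
\]
has positive real part for $\re s>0$, and $\Lap\kappa/s=1/(s^6M)=\Lap\zeta/(s^2Z_0)$. By Lemma \ref{herg}, this is the Laplace transform of a nonnegative function.

\medskip
2) We proceed in three steps.

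\medskip
a) {\it A probability measure close to $\delta_0$.}
By $(H_2)$, the function $Y$ is meromorphic on $\mathbb C$, with simple poles at $0$ and $\pm i\lambda_j$. Away from the poles, $\re Y\ge\varepsilon$ for $\re s\ge0$, with equality on the imaginary axis. Hence $Z=1/Y$ is holomorphic in a neighbourhood of the closed right half-plane and bounded on that half-plane. It has simple zeros at $0$ and $\pm i\lambda_j$.

By Lemma \ref{herg}, $Z(s)=\int s(s^2+t^2)^{-1}\theta(dt)$ for an even positive measure $\theta$. Dominated convergence gives $Y(s)/s\to1$ as $s\to+\infty$. So $\theta$ is a probability measure, and $Z=\Lap\hat\theta$. As $\varepsilon\to0$,
\[
\int\frac{\theta(dt)}{1+t^2}=Z(1)\to1 .
\]
Therefore $\theta\to\delta_0$ weakly, and $\hat\theta\to1$ uniformly on compact sets.

\medskip
b) {\it The equilibrium equation.}
Define
\[
\Xi=\hat\theta_+*\kappa_+',\qquad W=\varepsilon\,\frac{d^4}{dx^4}\big(\Xi*\kappa_+'\big).
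\]
The function $\Xi$ is continuous, has polynomial growth and vanishes on $(-\infty,a]$. So $W$ is a tempered distribution with support in $[2a,\infty)$. By Lemma \ref{lkappa}, $W*\mu=\varepsilon\Xi$, and the Laplace transform of $W$ is
\[
\Phi(s)=\frac{\varepsilon Z(s)}{s^4M(s)^2}.
\]
Away from the poles, $\re\Phi(it)=\pi\rho(t)$.

We now remove the poles of $\Phi$ on the imaginary axis. Near $0$ we have $\varepsilon Z(s)=s-s^2+O(s^3)$, so
\[
\Phi(s)=s^{-3}-s^{-2}+\beta s^{-1}+O(1)
\]
with $\beta$ real. Near $i\lambda_j$,
\[
\varepsilon Z(s)\sim\frac{2(s-i\lambda_j)}{|\gamma_j|\lambda_j^2},\qquad
s^4M(s)^2\sim-\lambda_j^4F'(\lambda_j)^2(s-i\lambda_j)^2 .
\]
Thus $\Phi$ has simple poles at $\pm i\lambda_j$, with residue $-|\gamma_j|/2$. It follows that
\[
\Psi(s)=\Phi(s)-\frac1{s^3}+\frac1{s^2}-\frac\beta s+\sum_j\frac{|\gamma_j|s}{s^2+\lambda_j^2}
\]
is holomorphic in a neighbourhood of the closed right half-plane. It is the Laplace transform of the tempered distribution $W-R_+$, where
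\[
R(x)=\frac{x^2}2-|x|+\beta-\sum_j|\gamma_j|\cos\lambda_jx .
\]
Multiply this distribution by $e^{-ux}$ and let $u\to0^+$. We see that its Fourier transform is the function $\Psi(-it)$. Hence $T=W+\check W-R$ has Fourier transform $2\re\Psi(it)=2\pi f(t)$, where
\[
f(t)=\rho(t)-\frac1{\pi t^2}.
\]

We claim that $f$ is integrable. It extends continuously to $\R$, and $f(t)\ge-1/(\pi t^2)$, so its negative part is integrable. Let $\varphi\in C_c^\infty(\R)$ be even, with $0\le\varphi\le1=\varphi(0)$. The distribution $T$ is tempered, and on $(-2a,2a)$ it equals the continuous function $-R$. Hence, as $N\to\infty$,
\[
\int f(t)\varphi(t/N)\,dt=\Big\langle T,\frac N{2\pi}\hat\varphi(N\,\cdot)\Big\rangle\longrightarrow-R(0).
\]
The claim follows from Fatou's lemma.

Since $\int(1-\cos tx)(\pi t^2)^{-1}dt=|x|$, the function $V$ is finite and continuous, and $V-|x|$ is bounded. By \eqref{form}, $V$ is admissible. Fourier inversion gives $T(x)=-R(0)-V(x)+|x|$, that is,
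\begin{equation}\label{WV}
W+\check W=\frac{x^2}2+\sum_j|\gamma_j|(1-\cos\lambda_jx)-V(x).
\end{equation}
Convolve \eqref{WV} with $\mu$. The cosines disappear because $F(\lambda_j)=0$. We obtain, for some constant $C$,
\[
\frac{x^2}2-V*\mu(x)-C=\varepsilon\,\Xi(|x|).
\]
The right-hand side vanishes on $[-a,a]$.

\medskip
c) {\it The equilibrium inequality.}
By \eqref{EL}, it remains to show that, for small $\varepsilon$,
\[
\Xi(x)=\int_0^x\kappa'(y)\,\hat\theta(x-y)\,dy\ge0\qquad(x\ge a).
\]
By \eqref{kappa}, $|\kappa'(y)-y^3/6|\le By$ for $y\ge0$, where $B=\sigma^2/2+\sum_j|\gamma_j|$. There is also an absolute constant $c_0>0$ such that
\[
\int_0^x\frac{y^3}6\cos t(x-y)\,dy=\frac{\cos tx-1+t^2x^2/2}{t^4}\ge c_0\,x^2\min(x^2,t^{-2}).
\]
Fix $L>a+h_0$ with $c_0L^2>B$. For small $\varepsilon$, step a) gives $\theta([-1/L,1/L])\ge1/2$. Then
\[
\Xi(x)\ge\tfrac12(c_0L^2-B)\,x^2>0\qquad(x\ge L).
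\]
On $[a+h_0,L]$, the function $\Xi$ converges uniformly as $\varepsilon\to0$ to $\kappa$, which is positive there. On $[0,a+h_0]$ we have $\kappa'\ge0$, and also $\hat\theta>0$ for small $\varepsilon$. So $\Xi\ge0$ on this interval as well.
\end{proof}

\begin{remark}\label{explicit}
By \eqref{WV}, for $|x|\le2a$ the repulsion does not depend on $\varepsilon$:
\[
V(x)=\frac{x^2}2+\sum_j|\gamma_j|(1-\cos\lambda_jx).
\]
For the uniform law on $[-1,1]$, we have $\lambda_j=\pi j$ and $|\gamma_j|=2/(\pi j)^2$, and the formula returns the jellium kernel $|x|$ on $[-2,2]$.
\end{remark}

\section{Examples}

\subsection{Generalized semicircle densities}

\begin{proposition}\label{pbeta}
Let $a>0$ and $p>-1$. The probability measure with density proportional to $(a^2-x^2)^p$ on $[-a,a]$ is a Wigner law if and only if $p<1$. In that case the repulsion can be chosen with $V(x)-|x|$ bounded.
\end{proposition}

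\begin{proof}
Conditions $(H_1)$, $(H_2)$ and $(H_3)$ are invariant under dilations, so we check them for $a=1$. With $\alpha=p+\frac12$,
\[
F(t)=\Gamma(\alpha+1)(2/t)^\alpha J_\alpha(t),\qquad M(s)=\Gamma(\alpha+1)(2/s)^\alpha I_\alpha(s).
\]
The zeros of $F$ are real and simple by Lommel's theorem. The asymptotics of Bessel functions give $\lambda_j\sim\pi j$ and $|F'(\lambda_j)|\asymp j^{-p-1}$. So $|\gamma_j|\asymp j^{p-2}$, and $(H_2)$ holds exactly when $p<1$. By Proposition \ref{zeros}, this condition is necessary.

Assume $p<1$. By \cite[6.535]{GR},
\[
Z(s):=sI_\alpha(s)K_\alpha(s)=\int_0^\infty\frac s{s^2+t^2}\,tJ_\alpha(t)^2\,dt,
\]
so Lemma \ref{herg} applies to $Z$. By \cite[8.432.3]{GR} and $K_{\alpha-1}=K_{1-\alpha}$, there is $c_p>0$ such that
\[
s^{\alpha-1}K_{\alpha-1}(s)=c_p\int_1^\infty e^{-sx}(x^2-1)^{-p}\,dx .
\]
Integrating the identity $(s^\alpha K_\alpha)'=-s^\alpha K_{\alpha-1}$ from $s$ to $\infty$, we get
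\[
s^{\alpha-1}K_\alpha(s)=c_p\int_1^\infty e^{-sx}\Big(\frac1x+\frac1{sx^2}\Big)(x^2-1)^{-p}\,dx .
\]
This is the Laplace transform of a nonnegative function. Therefore the same is true of
\[
\Lap\kappa'(s)=\frac1{s^4M(s)}=\frac{s^{\alpha-1}K_\alpha(s)}{2^\alpha\Gamma(\alpha+1)}\cdot\frac1{s^2Z(s)}.
\]
So $\kappa$ is nondecreasing on $[0,\infty)$. As $\min\supp\kappa_+=a$, condition $(H_3)$ holds, and Theorem \ref{conv} applies.
\end{proof}

For these laws, $\mu([a-h,a])\asymp h^{p+1}$. Hence the exponent $2$ in Theorem \ref{main} cannot be lowered. For the semicircle law on $[-1,1]$, Remark \ref{explicit} gives
\[
V(x)=\frac{x^2}2+\sum_j\frac{1-\cos\lambda_jx}{\lambda_j^2\,|J_0(\lambda_j)|},\qquad|x|\le2,
\]
where the $\lambda_j$ are the positive zeros of $J_1$.

\subsection{Sum of five uniform variables}

Let $\mu_\infty$ be the law of the sum of five independent uniform variables on $[-1,1]$. Its characteristic function has zeros of order five, so it is not a Wigner law. We separate these zeros in a way that keeps both the measure and the function $\kappa$ positive.

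\begin{proposition}\label{pfive}
There are Wigner laws $\mu_n$, $n\ge8$, with supports $[-a_n,a_n]$, $a_n=5-4/n$, that converge weakly to $\mu_\infty$.
\end{proposition}

\begin{proof}
a) {\it The measures.}
Put $\tau=\pi/n$ and $\Lambda=\{(2l+1-n)/n:\ 0\le l<n\}$. Define
\[
D(s)=\sum_{y\in\Lambda}e^{sy}=\frac{\sinh s}{\sinh(s/n)},\qquad
M_n(s)=C_n\frac{\sinh s}s\prod_{r=\pm1,\pm2}D(s+ir\tau),
\]
where $C_n$ is chosen so that $M_n(0)=1$. For $r=1,2$,
\[
D(s+ir\tau)D(s-ir\tau)=\sum_{y,y'\in\Lambda}\cos\big(r\tau(y-y')\big)\,e^{s(y+y')} .
\]
All the coefficients are positive, since $|r\tau(y-y')|<4\pi/n\le\pi/2$. So $C_n>0$, and $M_n$ is the Laplace transform of an even probability measure $\mu_n$. This measure is the convolution of the uniform law on $[-1,1]$ with atoms that are spaced by $2/n$ and run from $-4+4/n$ to $4-4/n$. Its support is therefore $[-a_n,a_n]$. Since $D(s+ir\tau)/n\to\sinh s/s$, we have $\mu_n\to\mu_\infty$.

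\medskip
b) {\it Conditions $(H_1)$ and $(H_2)$.}
The characteristic function of $\mu_n$ is
\[
F_n(t)=C_n\frac{\sin t}t\prod_{r=\pm1,\pm2}\frac{\sin(t+r\tau)}{\sin((t+r\tau)/n)}.
\]
The zeros of its five factors are simple and lie in the disjoint sets $\pi\mathbb Z-r\tau$, $|r|\le2$. This is $(H_1)$. The function $tF_n(t)$ is periodic, so $|\lambda_jF_n'(\lambda_j)|$ is bounded below. Hence $\gamma_j=O(\lambda_j^{-2})$, which gives $(H_2)$.

\medskip
c) {\it Condition $(H_3)$.}
From $\sinh(u+iv)\sinh(u-iv)=\sinh^2u+\sin^2v$, we obtain
\[
\frac{C_n}{s^5M_n(s)}=\prod_{r=-2}^2\frac1{\sinh(s+ir\tau)}\;\prod_{r=1}^2\frac{\sinh^2(s/n)+\sin^2(r\tau/n)}{s^2}.
\]
By the $q$-binomial theorem with $q=e^{2i\tau}$, for $\re s>0$ the first product equals
\[
32\sum_{l\ge0}b_l\,e^{-(5+2l)s},\qquad b_l=\prod_{r=1}^4\frac{\sin((l+r)\tau)}{\sin(r\tau)}.
\]
We have $b_0=1$ and $b_l\ge0$. Indeed, either one of $l+1,\dots,l+4$ is a multiple of $n$, or the four sines in the numerator have the same sign.

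The $r$-th factor of the second product is the two-sided Laplace transform of
\[
w_r(x)=\tfrac14\max\big(\tfrac2n-|x|,0\big)+\sin^2(r\tau/n)\max(x,0).
\]
The function $w=w_1*w_2$ vanishes on $(-\infty,-4/n]$ and is positive on $(-4/n,\infty)$. It equals $(x+4/n)^3/96$ on $[-4/n,-2/n]$. Consequently
\[
\kappa_+(x)=\frac{32}{C_n}\sum_{l\ge0}b_l\,w(x-5-2l)
\]
is positive on $(a_n,\infty)$ and increasing on $[a_n,a_n+2/n]$. By Theorem \ref{conv}, $\mu_n$ is a Wigner law.
\end{proof}

\begin{corollary}
The supremum of $a/\sigma$ over all Wigner laws lies in $[\sqrt{15},4]$. If $d<5$, there is no constant $C>0$ such that $\mu([a-h,a])\ge C(h/a)^d$ for all Wigner laws and all $h\in(0,2a]$.
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{main}. For the laws $\mu_n$, we have $a_n\to5$ and $\sigma_n^2\to5/3$. Moreover, for $0<h\le2$,
\[
\mu_n([a_n-h,a_n])\longrightarrow\mu_\infty([5-h,5])=\frac{(h/2)^5}{120}.
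\]
Letting $h\to0$ proves the second assertion.
\end{proof}

\subsection{Disconnected supports}

The hypothesis on the support cannot be dropped from \eqref{bounds}.

\begin{proposition}\label{pdisc}
Let
\[
V^{(N)}(x)=N\int_{1\le|t|\le2}(1-\cos tx)\,dt,
\]
and let $\mu^{(N)}$ be its equilibrium measure, with variance $\sigma_N^2$ and right edge $a_N=\max\supp\mu^{(N)}$. As $N\to\infty$, $\sigma_N$ stays bounded, $a_N\to\infty$, and $\mu^{(N)}([a_N/2,a_N])\to0$.
\end{proposition}

\begin{proof}
The function $V^{(N)}$ is bounded, and it is admissible by \eqref{form}. Its energy is
\[
E(\mu)=\int x^2\mu(dx)+N\int_{1\le|t|\le2}|\hat\mu(t)|^2\,dt-2N .
\]
The probability density proportional to $(\sin(x/4)/x)^4$ has a finite variance $v$, and its Fourier transform vanishes outside $[-1,1]$. Comparing $\mu^{(N)}$ with this law, we get
\[
\sigma_N^2+N\int_{1\le|t|\le2}\big|\widehat{\mu^{(N)}}(t)\big|^2\,dt\le v .
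\]
Suppose that $a_N$ is bounded along a subsequence. A weak limit point is then a compactly supported probability measure whose Fourier transform vanishes on $[1,2]$. This is impossible, since that transform is entire. So $a_N\to\infty$, and Chebyshev's inequality gives $\mu^{(N)}([a_N/2,a_N])\le4v/a_N^2\to0$.
\end{proof}

By Theorem \ref{main}, the support of $\mu^{(N)}$ is disconnected for all large $N$.

\end{document}
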